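# ALGORITHMS FOR OPTIMIZATION PROBLEMS WITH MANY EXCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayne and Polak minimize a smooth function outside finitely many regions by an exact penalty method whose accumulation points admit no descent direction. One iteration may solve a number of quadratic programs exponential in the number of regions. We obtain their conclusion for any compact, continuously parametrized family of regions with at most $s$ faces each, provided a most violated region can be computed. Suppose further that the gradients are bounded and Lipschitz and that the penalty function is bounded below. For fixed bounds, stationarity is then certified to accuracy $\varepsilon$ in $s^{O(1/\varepsilon^2)}$ evaluations, independently of the dimension and of the number of regions. Under the exponential time hypothesis, the order $1/\varepsilon^2$ in the exponent of the running time cannot be lowered. If there are finitely many regions and their faces have independent uniform offsets, a second algorithm succeeds with probability $1-\varepsilon$ at a cost polynomial in the problem size times $\exp(O(\log^2(s/\varepsilon)))$. Finally, for bounded iterates, the penalty parameter stays finite under a weaker constraint qualification than theirs.

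## 1. INTRODUCTION

The problem studied here is

$$P:\quad \min\{f(x)\mid \psi(x)\le 0\},\qquad \psi(x)\triangleq\max_{j\in I}\min_{k\in I_j}\phi^{j,k}(x),\qquad x\in\mathbb R^n. \tag{1}$$

The index $j$ forbids the region where all the functions $\phi^{j,k}$, $k\in I_j$, are positive. We call $j$ an *obstacle* and these functions its *faces*. An obstacle with one face is an ordinary inequality. A *branch* is a choice of one face from each obstacle, so $m$ obstacles with $s$ faces each have $s^m$ branches.

Mayne and Polak [1] minimize $\gamma_c\triangleq f+c\psi_+$, where $\psi_+=\max\{\psi,0\}$, by solving a quadratic program for every nearly active branch. Their main result, Theorem 2 of [1], shows that accumulation points admit no descent direction. Because of the number of branches, they recommend the method for problems with few obstacles.

Later methods reach such points by enumerating or sampling branches [2, 3, 4], by sampling directions [5], or by solving combinatorial subproblems [6]. These guarantees do not give a subexponential bound on the work needed to exclude descent on all branches. The evaluation bounds of [7] do not count the work of minimizing a nonconvex model, which is the main difficulty in (1). Stationarity tests for piecewise affine functions are hard in general [8], and the enumeration algorithms of [9] are polynomial in fixed dimension.

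We strengthen the results of [1] in three ways.

1. Theorem 1 extends the convergence theorem to compact families of obstacles. Under the bounds of Assumption A below, it adds a complexity estimate that contains neither $n$ nor the number of obstacles. The only subproblem is the evaluation of $\psi$ together with a maximizing index. Proposition 2 shows that the exponent has the right order in $\varepsilon$, under the exponential time hypothesis.
2. Theorem 2 treats finitely many obstacles with uniformly perturbed face offsets, in the sense of smoothed analysis [10]. Under Assumption A, the dependence on $1/\varepsilon$ drops from exponential to quasi-polynomial. The dependence on the number of obstacles is a polynomial of absolute degree. The cost function, the gradients and the ordinary constraints are not perturbed, and no constraint qualification is used.
3. Theorem 3 adjusts $c$. In place of a condition on every active branch, it requires an error bound at feasible points and a descent possibility for $\psi$ at infeasible ones.

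Several ingredients are borrowed. Proposition 1 combines the normalized subgradient estimate [11] with the device of enumerating the choices made by a short iterative process, used in clustering [12] and learning [13]. The gradual exposure of random data and the use of gap estimates come from [14]. Balancing a count of configurations against independent unlikely events is as in [15], and shielding data from an adaptive procedure is a theme of [16]. The covering argument in the Appendix is that of [17], and the accumulated quadratic terms follow [18].

## 2. PRELIMINARIES

Fix $s\ge2$. We assume throughout that one of the following holds.

- $I$ is finite, each $I_j$ has at most $s$ elements, and the faces are continuously differentiable.
- $I$ is a compact metric space, $I_j=\{1,\dots,s\}$, and $\phi^{j,k}(x)$ and $\nabla\phi^{j,k}(x)$ are continuous in $(j,x)$.

In both cases $f$ is continuously differentiable. The first case is the setting of [1]. The second covers, for instance, a trajectory that must avoid a polyhedron at all times.

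To represent $\psi_+$, adjoin an obstacle whose only face is zero. Defining the *pieces* $\gamma^{j,k}\triangleq f+c\phi^{j,k}$, we have

$$\gamma(x)\triangleq\gamma_c(x)=\max_j\min_k\gamma^{j,k}(x). \tag{2}$$

The problem of minimizing $\gamma_c$ is denoted $P_c$. An *evaluation* consists of computing $\gamma$ at one point, a maximizing $j$ in (2), and at most $s$ gradients of pieces.

Let $B_r(x)$ be the closed Euclidean ball. We call $x$ *stationary* for $\gamma$ if

$$\liminf_{y\to x}\frac{\gamma(y)-\gamma(x)}{\|y-x\|}\ge0. \tag{3}$$

For finite $I$, this says that the penalty function of every active branch has nonnegative directional derivatives. That is the condition $\theta_c(x)=0$ of [1].

Adapting the measure of [7], we call $x$ an *$(\varepsilon,r)$-minimizer* if

$$\gamma(y)\ge\gamma(x)-\varepsilon r\quad\text{for all }y\in B_r(x). \tag{4}$$

This condition concerns all branches at once. For example, the origin is Clarke stationary for $-|x|$, but violates (4) for every $r>0$ and $\varepsilon<1$.

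The next hypothesis is used only for complexity estimates.

**Assumption A.** There are constants $G,L\ge1$ and $\Delta\ge 0$ with the following properties. The gradients of the pieces are $L$-Lipschitz on $\mathbb R^n$ and have norm at most $G$ on $\{x\mid\gamma(x)\le\gamma(x_0)+1\}$. Also $\gamma(x_0)-\inf\gamma\le\Delta$.

These constants depend on $c$. Without Assumption A we can still define

$$G(x)\triangleq\max_{j,k}\|\nabla\gamma^{j,k}(x)\|,$$

$$E(x,r)\triangleq\max_{j,k}\max_{\|h\|\le r}\big|\gamma^{j,k}(x+h)-\gamma^{j,k}(x)-\langle\nabla\gamma^{j,k}(x),h\rangle\big|.$$

By compactness, both are continuous in $x$, and $E(x,r)=o(r)$ as $r\to0$, uniformly for $x$ in bounded sets.

Given $x$, $r>0$ and an integer $t\ge1$, we construct a tree of points with root $x$ and depths $0,\dots,t-1$. At a node $y$, find a maximizing $j$ in (2). The children of $y$ are

$$\Pi\big(y-(r/\sqrt t)\,u^{j,k}\big),\qquad k\in I_j. \tag{5}$$

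Here $\Pi$ is the projection onto $B_r(x)$, and $u^{j,k}$ is $\nabla\gamma^{j,k}(x)$ normalized to unit length, or zero if that gradient vanishes. The tree has fewer than $s^t$ nodes. Let $S(x,r,t)$ be a node at which $\gamma$ is least.

**Proposition 1**

$$\gamma(S(x,r,t))\le\min_{B_r(x)}\gamma+G(x)\,r/\sqrt t+2E(x,r).$$

**Proof**

Let $\hat x$ minimize $\gamma$ on $B_r(x)$. We follow one path from $y_0=x$. If $j$ is the obstacle found at $y_i$, choose a face $k$ that minimizes $\gamma^{j,k}(\hat x)$. Put $u_i=u^{j,k}$ and define $y_{i+1}$ by (5). Since $\gamma(y_i)\le\gamma^{j,k}(y_i)$ and $\gamma^{j,k}(\hat x)\le\gamma(\hat x)$,

$$\gamma(y_i)-\gamma(\hat x)\le\|\nabla\gamma^{j,k}(x)\|\,\langle u_i,y_i-\hat x\rangle+2E(x,r). \tag{6}$$

The projection is nonexpansive, so

$$\|y_{i+1}-\hat x\|^2\le\|y_i-\hat x\|^2-(2r/\sqrt t)\langle u_i,y_i-\hat x\rangle+r^2/t.$$

Summing over $i=0,\dots,t-1$ gives $\langle u_i,y_i-\hat x\rangle\le r/\sqrt t$ for some $i<t$. Substitution in (6) completes the proof. □

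An error of $\varepsilon r$ thus calls for a depth of order $1/\varepsilon^2$. The next result shows that this order is unavoidable under the exponential time hypothesis [19]. We use that hypothesis in the form that 3-SAT with $p$ variables cannot be decided in time $2^{o(p)}$ times a polynomial in the input length.

**Proposition 2**

Consider finite problems with affine data, $s=3$, $c=2$, $G=4$ and $\Delta=1$. Under the exponential time hypothesis, no deterministic algorithm finds an $(\varepsilon,r)$-minimizer of every such problem in time $2^{o(1/\varepsilon^2)}$ times a polynomial in the input length. This holds even if the algorithm may choose $r\in(0,1]$.

The proof is in the Appendix.

## 3. ALGORITHMS FOR $P_c$

The first algorithm applies to every problem of Section 2 and requires none of the constants in Assumption A. The second is designed for perturbed problems. Arithmetic is assumed exact in both.

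**Algorithm 1**

*Data:* $c>0$, $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* (Search) For $t=1,\dots,i$ in turn, and for each $r=2^p$ with $p$ an integer and $|p|\le t$, compute $y=S(x_i,r,t)$. End the search as soon as

$$\gamma(y)\le\gamma(x_i)-r/\sqrt t. \tag{7}$$

*Step 2:* (Update) Set $x_{i+1}=y$ if (7) was met, and $x_{i+1}=x_i$ otherwise. Increase $i$ by one and go to Step 1. □

We say that depth $t$ is *rejected* at $x_i$ if all its radii have been tried and none satisfies (7).

**Theorem 1**

(i) Every accumulation point $x^*$ of $\{x_i\}$ satisfies

$$\min_{B_r(x^*)}\gamma\ge\gamma(x^*)-2E(x^*,r)\qquad\text{for all }r=2^p,\ p\in\mathbb Z. \tag{8}$$

In particular $x^*$ is stationary, so $\theta_c(x^*)=0$ when $I$ is finite. If the data are affine, $x^*$ solves $P_c$ globally.

(ii) Suppose Assumption A holds. Let $\varepsilon\in(0,1)$ and

$$t=\big\lceil\max\{4(G+1)^2/\varepsilon^2,\ \log_2(4L/\varepsilon)\}\big\rceil.$$

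Then depth $t$ is rejected within $6t^2(1+\Delta)(2s)^t$ evaluations, with $O(sn)$ further operations per evaluation. Any iterate at which it is rejected is an $(\varepsilon,r)$-minimizer for an $r\in(\varepsilon/(4L),\varepsilon/(2L)]$.

**Proof**

By Proposition 1, rejection of depth $t$ at $x_i$ implies

$$\min_{B_r(x_i)}\gamma\ge\gamma(x_i)-(G(x_i)+1)\,r/\sqrt t-2E(x_i,r) \tag{9}$$

for $r=2^p$, $|p|\le t$. On the other hand, a step accepted at a depth not exceeding $t$ lowers $\gamma$ by at least $2^{-t}/\sqrt t$.

(i) The values $\gamma(x_i)$ are nonincreasing, and so converge to $\gamma(x^*)$. Each fixed depth $t$ is therefore rejected for all large $i$. Fix $p$ and $t\ge\max\{1,|p|\}$, and pass to the limit in (9) along a subsequence converging to $x^*$. Letting $t\to\infty$ gives (8).

Applying (8) to points $y$ with $r/2<\|y-x^*\|\le r$, and using $E(x^*,r)=o(r)$, we obtain (3). For affine data $E=0$, and (8) gives global optimality.

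(ii) Let $r$ be the power of two in the stated interval. Then $2^{-t}\le r\le1$ and $2E(x_i,r)\le Lr^2\le\varepsilon r/2$. Hence (9) implies (4).

Before the first rejection of depth $t$ there are $t$ iterations with $i<t$, and at most $\Delta\sqrt t\,2^t$ others. In each iteration, the depths up to $t$ use at most $\sum_{\tau\le t}(2\tau+1)s^\tau\le6ts^t$ evaluations. The total is at most

$$6ts^t\big(t+1+\Delta\sqrt t\,2^t\big)\le6t^2(1+\Delta)(2s)^t.\qquad\square$$

**Comment.** Part (ii) is what distinguishes the method from a dense search of directions. For finite $I$, an evaluation takes one pass through the faces. At fixed $\varepsilon,s,G,L,\Delta$, the total work is therefore linear in the number of obstacles.

We turn to perturbed problems. Let $I$ be finite. Let $m\ge1$ be the number of obstacles with two or more faces, and $N\le ms$ the total number of their faces. Give each of the corresponding pieces an offset $b^{j,k}$, and put $b^{j,k}=0$ for the other pieces:

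$$\gamma(x;b)\triangleq\max_j\min_k\{\gamma^{j,k}(x)+b^{j,k}\},\qquad b\in\mathbb R^N.$$

This amounts to adding $b^{j,k}/c$ to the face $\phi^{j,k}$.

**Assumption B.** The $N$ offsets are independent, and each is uniform on an interval of length $\sigma>0$. Assumption A holds for $\gamma(\cdot\,;b)$, with the same constants, for every $b$ in the product of these intervals.

The vector $b$ is drawn once, and the resulting problem is the one to be solved. The algorithm is not told the positions of the intervals. Consequently it needs only the perturbed pieces: one may take $b^{j,k}$ to be the value of the perturbed piece at $x_0$, since what remains after subtracting this value is not random.

The aim is to reach an approximate minimizer near which a single branch is active. At a point chosen independently of $b$, two faces are unlikely to be nearly tied. A descent method, however, chooses its points using $b$. We therefore expose $b$ at successively finer resolutions. Before using a finer resolution, we rehearse the remaining computation with simulated digits.

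Let $\Lambda=\lceil\max\{512,G,s,1/\varepsilon,\log_2m\}\rceil$. Define

$$m_0=m,\qquad m_{\ell+1}=\begin{cases}m_\ell/\Lambda&\text{if }m_\ell\ge\Lambda^{26},\\ m_\ell/2&\text{otherwise,}\end{cases}$$

and let $q$ be the first index with $m_q<1$. The number $m_\ell$ will bound the number of near ties at level $\ell$. We have

$$q\le\log_\Lambda m+26\log_2\Lambda+1\le\Lambda-1,\qquad \Lambda^q\le m\,\Lambda^{26\log_2\Lambda+1}. \tag{10}$$

Set

$$A=\Lambda^{12},\qquad\rho_0=\min\Big\{\frac{\sigma}{4N\Lambda},\frac{\Lambda^{-12q-6}}{L}\Big\},\qquad\rho_\ell=\rho_0A^{-\ell},\qquad R_\ell=\Lambda^3\rho_\ell. \tag{11}$$

An *$\ell$-cell* is a cube $a+[0,\rho_\ell)^N$ with $a\in\rho_\ell\mathbb Z^N$. The corner $a$ of the $\ell$-cell containing $b$ is written $[b]_\ell$. Cells of successive levels are nested.

A *model* is a function

$$F(x;b)=Q(x)+\max_j\min_k\{\alpha^{j,k}(x)+b^{j,k}\},$$

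where $Q$ is a convex quadratic and the $\alpha^{j,k}$ are affine. For a branch $\kappa$, let $F^\kappa$ be obtained by replacing each minimum with the term that $\kappa$ selects. Then $F^\kappa$ is convex in $x$, satisfies $F^\kappa\ge F$, and involves only the selected offsets. Every model satisfies

$$F(x;[b]_\ell)\le F(x;b)\le F(x;[b]_\ell)+\rho_\ell, \tag{12}$$

and so does $\gamma$. For obstacles with at least two faces, define the gap and the set of near ties by

$$d_j(x;b)\triangleq\min_{k\ne k'}\big|\alpha^{j,k}(x)+b^{j,k}-\alpha^{j,k'}(x)-b^{j,k'}\big|,$$

$$T_\ell(z;b)\triangleq\{j\mid d_j(z;[b]_\ell)\le3\Lambda R_\ell\}.$$

The following two procedures call each other. Each returns a *descent point*, a *solution*, or *failure*.

**Procedure $\mathrm{Probe}_\ell(F,z,b,U)$**

*Step 1:* (Trials) Run $\mathrm{Solve}_\ell(F,z,b')$ independently $\lceil\Lambda^3\ln(\Lambda^3U)\rceil$ times, each time with a new $b'$ uniform on the $\ell$-cell of $b$. If a run returns a descent point, return that descent point.

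*Step 2:* (Real call) Run $\mathrm{Solve}_\ell(F,z,b)$. If it returns a solution, return that solution. Otherwise return failure. □

**Procedure $\mathrm{Solve}_\ell(F,z,b)$**

*Step 0:* Set $a=[b]_{\ell+1}$, $y=z$ and $\tilde F=F+2\rho_\ell\|\cdot-z\|^2/R_\ell^2$.

*Step 1:* (Quadratic program) Let $\kappa$ select, for each $j$, the first $k$ minimizing $\alpha^{j,k}(y)+a^{j,k}$. Compute the unique minimizer $w=w(\kappa,a)$ of $\tilde F^\kappa(\cdot\,;a)$.

*Step 2:* If $F(v;a)\le F(z;a)-2\rho_\ell$ for $v=y$ or $v=w$, return the first such $v$ as a descent point.

*Step 3:* If $\ell=q$, return $w$ as a solution when $T_q(z;b)$ is empty, and return failure when it is not.

*Step 4:* Run $\mathrm{Probe}_{\ell+1}(\tilde F,w,b,2A)$. If it returns a descent point, call that point $y$ and go to Step 1. Otherwise return its result. □

**Algorithm 2**

*Data:* $x_0$, $b$, $\varepsilon\in(0,1)$, $G$, $L$, $\Delta$, $\sigma$.

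*Step 0:* Set $z=x_0$ and $U=2\Delta/\rho_0+3$.

*Step 1:* (Linearization) Let $F_0$ be the model with $Q=0$ in which $\alpha^{j,k}$ is the linearization of $\gamma^{j,k}$ at $z$.

*Step 2:* Run $\mathrm{Probe}_0(F_0,z,b,U)$. If it returns a descent point, call that point $z$ and go to Step 1. Otherwise stop with its result. □

The analysis rests on three propositions.

**Proposition 3**

In any call of $\mathrm{Solve}_\ell$:

(a) each execution of Step 1 gives $\tilde F(w;a)\le\tilde F(y;a)\le F(z;a)$;

(b) if Step 2 does not return, then $y,w\in B_{R_\ell}(z)$;

(c) Step 4 is executed at most $2A$ times, and at most $\Lambda^{17(q-\ell)}$ quadratic programs are solved, including those in nested calls.

**Proof**

By the choice of $\kappa$ and $w$,

$$\tilde F(w;a)\le\tilde F^\kappa(w;a)\le\tilde F^\kappa(y;a)=\tilde F(y;a).$$

A descent point $y'$ obtained in Step 4 satisfies $\tilde F(y';a')\le\tilde F(w;a')-2\rho_{\ell+1}$ for some $a'$ in the $(\ell+1)$-cell of $b$. By (12),

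$$\tilde F(y';a)\le\tilde F(w;a)-\rho_{\ell+1}.$$

This proves (a). Since $F\le\tilde F$, it also shows that Step 2 returns after at most $2A$ such moves.

If $v\in\{y,w\}$ and $\|v-z\|\ge R_\ell$, then (a) gives $F(v;a)\le F(z;a)-2\rho_\ell$. This proves (b).

A probe with $U=2A$ calls $\mathrm{Solve}_{\ell+1}$ at most $\Lambda^3\ln(2\Lambda^{15})+2\le\Lambda^4$ times. The maximal numbers $W_\ell$ of quadratic programs therefore satisfy $W_q=1$ and

$$W_\ell\le2A+1+2A\Lambda^4W_{\ell+1}\le\Lambda^{17}W_{\ell+1}.\qquad\square$$

**Proposition 4**

Let $b$ be uniform on an $\ell$-cell. Consider a sequence of at most $U$ calls of $\mathrm{Probe}_\ell(\cdot,\cdot,b,U)$ that ends no later than its first real call. Suppose the arguments $(F,z)$ are determined by the cell and by earlier trials.

Then, conditionally on everything preceding the real call, $b$ is still uniform on the cell. The probability that a real call is made and returns a descent point is at most $2\Lambda^{-3}$.

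**Proof**

The trials use only the cell and independent random numbers, which proves the first assertion.

For given arguments, let $u$ be the probability that one trial returns a descent point. The real call then has the same conditional probability $u$ of doing so. A probe with $u>\Lambda^{-3}$ reaches its real call with probability at most

$$(1-\Lambda^{-3})^{\Lambda^3\ln(\Lambda^3U)}\le\Lambda^{-3}/U.$$

Such probes contribute at most $\Lambda^{-3}$ in total. There is at most one real call in the sequence, so probes with $u\le\Lambda^{-3}$ also contribute at most $\Lambda^{-3}$. □

**Proposition 5**

Fix a model $F$ with $\|\nabla\alpha^{j,k}\|\le\Lambda$, a point $z$, and an $\ell$-cell on which $|T_\ell(z;b)|\le m_\ell$. If $b$ is uniform on this cell, then $\mathrm{Solve}_\ell(F,z,b)$ returns failure with probability at most $3(q-\ell)\Lambda^{-3}$.

The proof is in the Appendix. Both it and the next proof use the following observation.

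Suppose $\|\nabla\alpha^{j,k}\|\le\Lambda$. Let $\|x-z\|\le5R_\ell/4$, and let $b'$ lie in the $\ell$-cell of $b$. Between $(z,[b]_\ell)$ and $(x,b')$, the difference of two faces changes by at most $5\Lambda R_\ell/2+\rho_\ell$. Since $\Lambda R_\ell/2-\rho_\ell>3\Lambda R_{\ell+1}$,

$$j\notin T_\ell(z;b)\ \Longrightarrow\ \text{the faces of }j\text{ keep their order, and }d_j(x;b')>3\Lambda R_{\ell+1}. \tag{13}$$

**Theorem 2**

Suppose Assumption B holds. Let $\varepsilon\in(0,1)$ and $H=(1+\Delta)(L+1/\sigma)$. Put

$$C_\varepsilon=\exp\big(C\log^2(Gs/\varepsilon)\big),$$

where $C$ is a sufficiently large absolute constant.

(i) Algorithm 2 stops after solving at most $C_\varepsilon\,m^{30}H\log(2H)$ convex quadratic programs.

(ii) Any solution it returns is an $(\varepsilon,r)$-minimizer of $\gamma(\cdot\,;b)$, where $r=R_q/4$ and $1/r\le C_\varepsilon\,m^{25}(L+1/\sigma)$.

(iii) It returns a solution with probability at least $1-\varepsilon$, taken over $b$ and the trials.

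**Proof**

(i) Let $y$ be a descent point obtained in Step 2 of Algorithm 2. By Proposition 3(a) and (11), there is an $a'$ in the $0$-cell of $b$ such that

$$F_0(z;a')-F_0(y;a')\ge2\rho_0\max\{1,\|y-z\|^2/R_0^2\}\ge\max\{2\rho_0,\,2L\|y-z\|^2\}.$$

The linearization error is at most $L\|y-z\|^2/2$, which is at most a quarter of this decrease. Hence $\gamma(y;a')\le\gamma(z;a')-3\rho_0/2$. By (12),

$$\gamma(y;[b]_0)\le\gamma(z;[b]_0)-\rho_0/2.$$

The total decrease of $\gamma(\cdot\,;[b]_0)$ cannot exceed $\Delta+\rho_0$, so there are at most $U$ probes at level 0. Moreover, every linearization point satisfies $\gamma(z;b)\le\gamma(x_0;b)+\rho_0$. All the models therefore have $\|\nabla\alpha^{j,k}\|\le G\le\Lambda$.

By Proposition 3(c), the number of quadratic programs is at most

$$U\big(\Lambda^3\ln(\Lambda^3U)+2\big)\Lambda^{17q}.$$

From (10) and (11), $1/\rho_0\le(L+1/\sigma)\,m^{12}\Lambda^{O(\log\Lambda)}$. The count is thus at most $H\log(2H)\,m^{29}\Lambda^{O(\log\Lambda)}$. Finally $\Lambda^{O(\log\Lambda)}\le C_\varepsilon m$, because $\exp(O((\log\log m)^2))=O(m)$.

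(ii) A returned solution $w$ comes from a chain of real calls with centres $z_0,\dots,z_q$. Put $a=[b]_{q+1}$. The function $\tilde F$ in the last call is

$$\tilde F=F_0+\sum_{\ell=0}^q2\rho_\ell\|\cdot-z_\ell\|^2/R_\ell^2.$$

Since $T_q(z_q;b)$ is empty, (13) gives $\tilde F(\cdot\,;a)=\tilde F^\kappa(\cdot\,;a)$ on $B_{5R_q/4}(z_q)$. This ball contains $B_r(w)$. Hence $w$ minimizes $\tilde F(\cdot\,;a)$ on $B_r(w)$.

By Proposition 3(b), every $x\in B_r(w)$ satisfies

$$\|x-z_\ell\|\le R_\ell+\dots+R_q+r\le3R_\ell/2.$$

Each of the $q+1$ quadratic terms is therefore $6\Lambda^{-3}$-Lipschitz on $B_r(w)$, and

$$F_0(x;a)\ge F_0(w;a)-6(q+1)\Lambda^{-3}r.$$

On the same ball, (11) gives $|\gamma-F_0|\le9LR_0^2/8\le9\rho_q/8$. Replacing $a$ by $b$ costs at most $\rho_{q+1}$, by (12). The errors at $x$ and $w$ and this last cost add up to at most $3\rho_q=12\Lambda^{-3}r$. Hence

$$\gamma(x;b)\ge\gamma(w;b)-(6q+18)\Lambda^{-3}r\ge\gamma(w;b)-\varepsilon r.$$

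The bound on $1/r=4\Lambda^{12q-3}/\rho_0$ follows as in (i).

(iii) The $0$-cell of $b$ fails to lie within the support of $b$ with probability at most $2N\rho_0/\sigma\le1/(2\Lambda)$. Condition on a cell that lies within the support, so that $b$ is uniform on it.

By Proposition 4, the real call at level 0 returns a descent point with probability at most $2\Lambda^{-3}$. Since $|T_0|\le m_0$ always holds, Propositions 4 and 5 show that it returns failure with probability at most $3q\Lambda^{-3}$. The total probability of failure is at most

$$1/(2\Lambda)+(3q+2)\Lambda^{-3}\le1/\Lambda\le\varepsilon.\qquad\square$$

**Comment.** Each quadratic program has $n+1$ variables and one constraint per obstacle, like the subproblem for one branch in [1]. The other work per quadratic program is polynomial in the size of the problem. Failure is always announced, and Algorithm 1 can then be used.

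## 4. CHOICE OF THE PENALTY PARAMETER

We return to the general setting of Section 2. As in [1], the parameter $c$ is raised when the available decrease is small compared with the constraint violation.

Let $X=\{x\mid\psi(x)\le0\}$. We call $\hat x$ *regular* in either of two cases:

- $\hat x\notin X$, and $\hat x$ is not stationary for $\psi$ in the sense of (3);
- $\hat x\in X$, and $\operatorname{dist}(x,X)\le\mu\,\psi(x)_+$ for some $\mu$ and all $x$ near $\hat x$.

The role of such error bounds in exact penalization is classical [20].

The constraint qualification of [1] requires, wherever $\psi\ge0$, that zero lie outside the convex hull of the active gradients of every active branch. This makes every point regular. At an infeasible point, any active branch supplies a descent direction. At a point with $\psi=0$, the condition is the Mangasarian–Fromovitz condition for each active branch. It gives a local error bound for that branch [21], and near the point $\psi$ is the least of the constraint functions of these branches. Points with $\psi<0$ are trivially regular.

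The converse is false. For the constraints $x\le0$ and $-x\le0$ on the line, every point is regular, but the qualification of [1] fails at the origin.

**Algorithm 3**

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$, $l=0$, $c=2$.

*Step 1:* (Test) If $\psi(x_i)\le0$, set $y=x_i$ and go to Step 2. Otherwise let $y$ minimize $\gamma_c$ over the points $S(x_i,2^p\psi(x_i),c)$, where $p$ is an integer and $|p|\le c$. If

$$\gamma_c(y)>\gamma_c(x_i)-\psi(x_i),$$

set $z_l=x_i$, increase $l$ by one, double $c$, and repeat Step 1.

*Step 2:* Perform iteration $i$ of Algorithm 1 at $x_i$. Let $x_{i+1}$ be its result or $y$, whichever has the smaller value of $\gamma_c$. Increase $i$ by one and go to Step 1. □

**Theorem 3**

(i) If $\{z_l\}$ is finite, then $\{x_i\}$ is infinite. Each of its accumulation points $x^*$ is feasible, and is stationary for $\gamma_c$ with the final value of $c$. In particular, $\langle\nabla f(x^*),h\rangle\ge0$ for every $h$ in the contingent cone to $X$ at $x^*$.

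(ii) If $\{z_l\}$ is infinite, none of its accumulation points is regular.

**Proof**

(i) Once $c$ is constant, $\gamma_c(x_{i+1})\le\gamma_c(x_i)-\psi(x_i)_+$. These values converge to $\gamma_c(x^*)$, so $\psi(x^*)\le0$. The proof of Theorem 1(i) still applies, because each step is at least as good as that of Algorithm 1. The last assertion follows from (3), since $\gamma_c=f$ on $X$.

(ii) Suppose $z_l\to\hat x$ along a subsequence, with $\hat x$ regular. Then $c\to\infty$ and $\psi(z_l)>0$.

The pieces of $\gamma_c/c$ are $f/c+\phi^{j,k}$. On $B_2(\hat x)$, their gradients and $\nabla f$ have a common bound $G'$ that is independent of $c$. For centres in $B_1(\hat x)$ and $r\le1$, their linearization errors have a nondecreasing bound $E'(r)=o(r)$, also independent of $c$.

Fix $p$ and put $r=2^p\psi(z_l)$. For large $l$ with $r\le1$, Proposition 1 gives

$$\frac{\gamma_c(z_l)-\gamma_c(y)}c\ge\psi(z_l)-\min_{B_r(z_l)}\psi_+-G'r\Big(\frac1c+\frac1{\sqrt c}\Big)-2E'(r). \tag{14}$$

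If $\hat x\in X$, choose $p$ with $2^p\ge\mu$. Then $B_r(z_l)$ meets $X$ and $r\to0$. The right side of (14) equals $(1-o(1))\psi(z_l)$.

If $\hat x\notin X$, there are $\delta>0$ and arbitrarily small radii $\hat r=2^p\psi(\hat x)$ with

$$\min_{B_{\hat r}(\hat x)}\psi_+\le\psi(\hat x)-\delta\hat r.$$

Choose one with $2\hat r\le1$ and $2E'(2\hat r)\le\delta\hat r/2$. Then $r\to\hat r$, and the right side of (14) has lower limit at least $\delta\hat r/2$.

In both cases the right side of (14) eventually exceeds $\psi(z_l)/c$. This contradicts the doubling of $c$ at $z_l$. □

**Corollary**

If $\{x_i\}$ lies in a compact set of regular points, then $c$ is doubled only finitely often, and the conclusions of Theorem 3(i) hold. □

## 5. CONCLUSION

The stationarity condition of [1] can be attained without enumerating branches. Under Assumption A, the exponential part of the work depends on the accuracy and the number of faces per obstacle, and not on the dimension or the number of obstacles. Under the exponential time hypothesis, its order in the accuracy is the best possible. With uniformly perturbed faces, the dependence on the accuracy becomes quasi-polynomial, and the work remains polynomial in the problem size.

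The exponents in Theorem 2 are large and its radius is small, so we make no claim of practical efficiency for Algorithm 2. We do not know whether the factor $C_\varepsilon$ can be made polynomial in $1/\varepsilon$.

## APPENDIX

**Proof of Proposition 2**

Given a 3-SAT formula in $p$ variables, let $n=p+1$, $x=(u,\xi)\in\mathbb R^p\times\mathbb R$, $x_0=0$ and $f(x)=-\xi$. Represent each positive literal by $u_i$ and each negative literal by $-u_i$. A clause with literals $l_1,l_2,l_3$ gives an obstacle with faces $\xi-l_1$, $\xi-l_2$, $\xi-l_3$. Add the ordinary constraints $\pm u_i-\xi\le0$ and $\xi-1\le0$.

With $c=2$, the pieces have gradients of norm at most 4. Also $\gamma(0)=0$ and $\gamma(x)\ge-\xi+2(\xi-1)_+\ge-1$.

Associate with $x$ the assignment in which variable $i$ is true exactly when $u_i>0$. Suppose that the formula is satisfiable but that this assignment violates a clause. Then $\psi(x)\ge\max\{\xi,\|u\|_\infty-\xi\}$. If $\xi\ge0$, it follows that $\gamma(x)\ge\max\{\xi,\|u\|_\infty-\xi\}$. If $\xi<0$, it follows that $\gamma(x)\ge|\xi|+2\|u\|_\infty$. In both cases

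$$\gamma(x)\ge\|x\|_\infty/2\ge\|x\|/(2\sqrt n).$$

On the segment from $0$ to $x$ we have $\psi\ge\xi$, so the constraint $\xi-1\le0$ plays no part there. Hence $\gamma(\lambda x)=\lambda\gamma(x)$ for $\lambda\in[0,1]$.

Let $r\in(0,1]$. If $\|x\|\ge r/2$, a step of length $r/2$ towards the origin lowers $\gamma$ by at least $r/(4\sqrt n)$.

If $\|x\|<r/2$, let $v\in\{-1,1\}^p$ encode a satisfying assignment and put $\tau=r/(2\sqrt n)$. The point $\tau(v,1)$ is feasible, lies in $B_r(x)$, and has value $-\tau\le\gamma(x)-\tau$.

Thus $x$ is not an $(\varepsilon,r)$-minimizer for $\varepsilon=1/(5\lceil\sqrt n\rceil)$. Every $(\varepsilon,r)$-minimizer therefore yields a satisfying assignment whenever one exists. Since $1/\varepsilon^2=O(p)$, the result follows. □

**Proposition A1**

Under the hypotheses of Proposition 5, let $\ell<q$, $T=T_\ell(z;b)$ and $a=[b]_{\ell+1}$. Let $\mathcal K$ be the set of branches that select the least face at $(z,[b]_\ell)$ for every $j\notin T$.

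With probability at least $1-\Lambda^{-3}$, every point $w=w(\kappa,a)$ with $\kappa\in\mathcal K$ and $w\in B_{R_\ell}(z)$ satisfies $|T_{\ell+1}(w;b)|\le m_{\ell+1}$.

**Proof**

The sets $T$ and $\mathcal K$ are determined by the cell. By (13), $T_{\ell+1}(w;b)\subset T$ for $w\in B_{R_\ell}(z)$. The components of $a$ are independent, and each is uniform on $A$ points with spacing $\rho_{\ell+1}$.

Say that $j\in T$ is *close* at $v$ if $d_j(v;a)\le5\Lambda R_{\ell+1}$. Let $\nu$ be the least integer greater than $m_{\ell+1}$.

Fix a branch, and a point $v$ that depends on $a$ only through the components selected by that branch. Condition on those components. In every pair of faces of an obstacle, at least one offset remains random. An interval of length $10\Lambda R_{\ell+1}$ contains at most $10\Lambda^4+1$ of its possible values. So $j$ is close at $v$ with conditional probability at most

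$$\frac{s^2}2\cdot\frac{10\Lambda^4+1}{A}\le\omega\triangleq6\Lambda^{-6}.$$

These events are conditionally independent for different obstacles. Hence

$$\Pr\{\text{at least }\nu\text{ obstacles are close at }v\}\le\binom{|T|}{\nu}\omega^\nu. \tag{A1}$$

($\alpha$) Suppose $m_\ell<\Lambda^{26}$. Then $|T|\le m_\ell<2\nu$, so $|\mathcal K|\le\Lambda^{2\nu}$ and $\binom{|T|}\nu\le4^\nu$. The point $w(\kappa,a)$ depends only on the offsets selected by $\kappa$, so (A1) applies to it. Summing over $\mathcal K$ bounds the probability of the exceptional event by

$$(4\Lambda^2\omega)^\nu=(24\Lambda^{-4})^\nu\le\Lambda^{-3}.$$

($\beta$) Suppose $m_\ell\ge\Lambda^{26}$. Let $V$ consist of zero and the vectors $\pm\nabla\alpha^{j,k}/\|\nabla\alpha^{j,k}\|$, for $j\in T$ and nonzero gradients. Let $\mathcal N$ be the set of points

$$z+R_{\ell+1}(u_1+\dots+u_{A^2}),\qquad u_i\in V.$$

This set does not depend on $a$. Since $m_\ell\ge\Lambda^{26}$,

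$$\log_\Lambda|\mathcal N|\le\Lambda^{24}\log_\Lambda(2\Lambda m_\ell+1)\le\Lambda^{24}(\log_\Lambda m_\ell+2)\le m_\ell/\Lambda<\nu.$$

Given $w\in B_{R_\ell}(z)$, start from $v=z$. As long as some $u\in V$ has $\langle u,w-v\rangle>R_{\ell+1}$, add $R_{\ell+1}u$ to $v$. Each addition lowers $\|w-v\|^2$ by more than $R_{\ell+1}^2$, so there are at most $A^2$ additions. The final point $v$ lies in $\mathcal N$ and satisfies

$$|\alpha^{j,k}(w)-\alpha^{j,k}(v)|\le\Lambda R_{\ell+1}\qquad(j\in T,\ k\in I_j).$$

Every obstacle in $T_{\ell+1}(w;b)$ is therefore close at $v$.

Since $|T|<\Lambda\nu$, we have $\binom{|T|}\nu\le(3\Lambda)^\nu$. Summing (A1) over $\mathcal N$ bounds the probability of the exceptional event by

$$(3\Lambda^2\omega)^\nu=(18\Lambda^{-4})^\nu\le\Lambda^{-3}.\qquad\square$$

**Proof of Proposition 5**

We use downward induction on $\ell$. If $\ell=q$, then $|T_q|\le m_q<1$, and failure is impossible.

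Let $\ell<q$. Whenever Step 4 is reached, Proposition 3(b) gives $y,w\in B_{R_\ell}(z)$. By (13), the current branch then lies in $\mathcal K$. By Proposition A1, every probe therefore has $|T_{\ell+1}(w;b)|\le m_{\ell+1}$, except on an event that is determined by $a$ and has probability at most $\Lambda^{-3}$.

Condition on a value of $a$ outside this event. Then $b$ is uniform on an $(\ell+1)$-cell, and Proposition 4 applies with $U=2A$.

The procedure fails only if its real call at level $\ell+1$ returns a descent point or failure. The first outcome has probability at most $2\Lambda^{-3}$. At the real call $b$ is still conditionally uniform, so by induction the second has probability at most $3(q-\ell-1)\Lambda^{-3}$. The three bounds add up to $3(q-\ell)\Lambda^{-3}$. □
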